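# Finite Convergence of Semi-Infinite Successive Convex Relaxations over a Polytope: Undecidable for SDP, Decidable for LP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the successive convex relaxation methods of Kojima and Tunçel reach the optimal value of a linear function, or the convex hull, in finitely many iterations. The feasible set is nonempty and is cut out of a compact convex initial set by finitely many rational quadratic inequalities.

For the SDP based method with unrestricted directions, both questions are undecidable, even in a fixed dimension and with a box as the initial set. For the optimal value, one fixed system of constraints suffices. The result persists when arbitrary valid quadratic inequalities are added in each iteration. Among the inputs whose optimal value is reached, no computable function bounds the number of iterations or the number of directions that a discretization needs.

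For the LP based method started from a rational polytope, both questions are decidable, because the inequalities that it eventually derives form a semialgebraic cone with finitely many faces. They become undecidable if the initial set is the product of a box and two balls. For a prescribed finite set of rational directions and a semialgebraic initial set with rational data, they are decidable for both methods.

**Keywords:** non-convex quadratic optimization, finite convergence, undecidability, convex relaxation, semidefinite programming, linear programming, lift-and-project methods

**AMS Subject Classification:** 90C26, 90C22, 90C60, 03D35, 14P10

## 1 Introduction

Lift-and-project methods compute the convex hull of a non-convex set by repeatedly tightening a convex relaxation. For 0-1 problems in $n$ variables, the procedures of Lovász and Schrijver [10] reach the hull in $n$ iterations. One of them uses linear programming (LP) and another uses semidefinite programming (SDP). Goemans and Tunçel [4] showed that the two have the same worst case.

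Kojima and Tunçel extended these procedures to compact sets defined by quadratic inequalities [6], and then discretized them [7]. In this generality, convergence is only asymptotic. Kojima and Takeda [5] bounded the number of iterations that the semi-infinite methods need for accuracy $\epsilon>0$. Tunçel and Xu [17] obtained the same order, $O(\epsilon^{-4}\ln(1/\epsilon))$ for fixed data, for sufficiently fine discretizations of the rank-two methods.

The Lovász–Schrijver theorem concerns $\epsilon=0$, where these bounds give no information. Kojima and Tunçel studied basic properties of finite convergence in [8] and proved it for certain formulations of complementarity problems in [9]. One would like a criterion for finite convergence, together with bounds on the iterations and directions needed when it holds. For the different hierarchy of Lasserre, Vargas [18] proved that recognizing finite convergence is NP-hard. We know of no earlier result on whether it can be decided for successive convex relaxation methods.

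We show that the SDP based method admits no effective criterion and no computable bounds, while the LP based method over a polytope admits both.

Our notation is close to that of [17].

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | the symmetric $n\times n$ matrices |
| $e_j$, $e$ | the $j$th unit vector, the vector of ones |
| $\bar D$ | the unit sphere of $\mathbb R^n$ |
| $D_1$ | $\{\pm e_1,\dots,\pm e_n\}$ |
| $\alpha(C,d)$ | $\sup\{d^Tx:x\in C\}$ |
| $\langle p\rangle$ | the linearization $\gamma+v^Tx+Q\bullet X$ of $p(x)=\gamma+v^Tx+x^TQx$ |
| c.hull, c.cone, ri | convex hull, generated convex cone, relative interior |

The input is a compact convex set $C_0\subseteq\mathbb R^n$ and a finite set $\mathcal P_F$ of quadratic functions. We assume throughout that
$$F:=\{x\in C_0: p(x)\le0\ \ \forall p\in\mathcal P_F\}$$
is nonempty. In decision problems, $C_0$ is semialgebraic and all data are rational. For a set $\mathcal P$ of quadratic functions, let
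$$\hat F^L(\mathcal P):=\{x\in C_0:\ \exists X\in\mathcal S^n \text{ with } \langle p\rangle\le0\ \ \forall p\in\mathcal P_F\cup\mathcal P\}.$$
Define $\hat F(\mathcal P)$ in the same way, with the additional condition $X\succeq xx^T$. We call the functions $\alpha(C_0,d)-d^Tx$, $d\in D_1$, the *bound factors*.

**Algorithm 1** (SDP based [6, 7]).

- *Step 0.* Choose $D_2\subseteq\bar D$ and set $k=0$.
- *Step 1.* Let $\mathcal P_k$ consist of the functions $d^Tx-\alpha(C_k,d)$ for $d\in D_1$, and the functions $-\tau(x)\,(\alpha(C_k,d)-d^Tx)$ for all bound factors $\tau$ and all $d\in D_2$.
- *Step 2.* Set $C_{k+1}=\hat F(\mathcal P_k)$, increase $k$ and return to Step 1.

**Algorithm 2** (LP based [6, 7]). The same, with $C_{k+1}=\hat F^L(\mathcal P_k)$.

The algorithms are *semi-infinite* if $D_2=\bar D$ and *discretized* if $D_2$ is finite. Positive scaling of a direction changes nothing, so we do not normalize directions.

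More generally, a *method* is any sequence with $C_{k+1}=\hat F(\mathcal P_k)$ or $C_{k+1}=\hat F^L(\mathcal P_k)$, where $\mathcal P_k$ is an arbitrary set of quadratic functions that are nonpositive on $C_k$. The iterates of a method are convex and contain c.hull$(F)$. A method is *$c$-exact* if $\alpha(C_k,c)=\alpha(F,c)$ for some $k$. It is *hull-exact* if $C_k=\text{c.hull}(F)$ for some $k$.

Our results are as follows. Each entry holds for both kinds of exactness.

| | Algorithm 1 | Algorithm 2 |
|---|---|---|
| $D_2=\bar D$, $C_0$ a polytope | undecidable, even for a box | decidable |
| $D_2=\bar D$, $C_0$ a box times two balls | undecidable | undecidable |
| $D_2$ finite and given | decidable | decidable |

Section 2 sets up the common frame and settles the last row. Section 3 collects the results that we borrow. Section 4 constructs inputs on which the number of iterations of Algorithm 1 equals, to within two, a word length in a prescribed group of rotations. Section 5 determines the structure of the inequalities derived by Algorithm 2.

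## 2 A frame for the analyses of exactness

Let $D:=D_1\cup D_2$. For $\beta\in\mathbb R^D$, let $C(\beta)$ be the set produced in Step 2 when each $\alpha(C_k,d)$ is replaced by $\beta_d$.

**Lemma 2.1** *The following hold for Algorithms 1 and 2.*

*(i) $C(\beta)$ grows with $\beta$. Hence $C_{k+1}\subseteq C_k$, and enlarging $D_2$ can only shrink the iterates.*

*(ii) Let $\tau$ be a bound factor, and let $\ell(x)=\gamma-d^Tx$, with $d\in D_2$, be nonnegative on $C_k$. Then $\langle\tau\ell\rangle\ge0$ at every pair $(x,X)$ satisfying the constraints that define $C_{k+1}$.*

**Proof.** Raising $\beta_d$ adds to $\langle\tau\cdot(\beta_d-d^Tx)\rangle$ a nonnegative multiple of $\tau(x)$, and $\tau\ge0$ on $C_0$. This proves (ii) and the first claim of (i). The rest follows by induction on $k$. □

The next lemma is the source of our lower bounds.

**Lemma 2.2** *Let $C\subseteq C_0$ be nonempty and convex, and let the functions in $\mathcal P$ be nonpositive on $C$. Suppose that $\mathcal P_F$ consists of $\pm f_1,\dots,\pm f_N$ and of functions that are nonpositive on $C$. If an affine function $\ell$ is nonnegative on $C\cap\hat F(\mathcal P)$, then there are $\lambda\ge0$ and $\lambda_1,\dots,\lambda_N\in\mathbb R$, not all zero, such that*
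$$\lambda\ell+\sum_{i=1}^N\lambda_if_i\ge0\quad\text{on } C.$$

**Proof.** Let $Z$ be the convex hull of the image of $C$ under $(\ell,f_1,\dots,f_N)$. Suppose that $(\zeta,0)\in Z$ arises from points $x^j\in C$ with weights $\pi_j$. Put $x=\sum_j\pi_jx^j$ and $X=\sum_j\pi_jx^j(x^j)^T$. Then $X\succeq xx^T$, and $\langle p\rangle=\sum_j\pi_jp(x^j)$ for every quadratic $p$. Thus $x\in C\cap\hat F(\mathcal P)$ and $\zeta=\ell(x)\ge0$.

So $Z$ is disjoint from the ray $\{(\zeta,0):\zeta<0\}$. Choose a nonzero linear functional $(\lambda,\lambda_1,\dots,\lambda_N)$ whose infimum over $Z$ is at least its supremum over the ray. That supremum is finite, so $\lambda\ge0$ and the supremum is zero. □

We use Tarski's theorem [16]: the truth of a first-order sentence about the ordered field $\mathbb R$ with rational coefficients is decidable, and every set defined by a first-order formula is semialgebraic. Our decision procedures certify failure by an invariant semialgebraic set. This is a familiar device in program verification; see, for example, [3].

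**Theorem 2.1** *For Algorithms 1 and 2 with a given finite $D_2$, both $c$-exactness and hull-exactness are decidable. Given $N$, it is also decidable whether some $D_2$ with $|D_2|\le N$ yields exactness.*

**Proof.** Let $\beta^k:=(\alpha(C_k,d))_{d\in D}$ and $\beta^F:=(\alpha(F,d))_{d\in D}$. For $\beta\ge\beta^F$ we have $C(\beta)\supseteq\text{c.hull}(F)$, and we put $\Psi(\beta):=(\alpha(C(\beta),d))_{d\in D}$. The map $\Psi$ is monotone, and $\beta^{k+1}=\Psi(\beta^k)\le\beta^k$.

Call $\beta\ge\beta^F$ *bad* if $\alpha(C(\beta),c)>\alpha(F,c)$ or, for the hull question, if $C(\beta)\ne\text{c.hull}(F)$. Any vector above a bad vector is bad. We claim that exactness fails if and only if there is a product $U$ of open or closed half-lines such that
$$\beta^0\in U,\qquad\text{every }\beta\in U\text{ is bad},\qquad\Psi(U)\subseteq U.\tag{1}$$

If $U$ exists, it contains every $\beta^k$, so exactness fails. Conversely, suppose that every $\beta^k$ is bad. Then $U:=\{\beta:\beta\ge\beta^k\text{ for some }k\}$ satisfies (1). Since $D$ is finite and $\beta^k$ is nonincreasing, $U$ is the product of the half-lines $\bigcup_k[\beta^k_d,\infty)$.

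The existence of $U$ is a first-order sentence. Indeed, we quantify over the endpoints, list the finitely many choices between open and closed, and describe c.hull$(F)$ by Carathéodory's theorem. For the last assertion, we quantify over the directions as well. □

## 3 Tools from earlier work

Our convex cones contain $0$ but need not be closed. A *face* of a convex cone $E$ is a convex subcone $\Phi$ such that $\ell,\ell'\in E$ and $\ell+\ell'\in\Phi$ imply $\ell,\ell'\in\Phi$. We write $E^*$ for the cone of linear functionals that are nonnegative on $E$.

**Lemma 3.1** *([13], Sections 16, 18 and 19) The following hold for convex cones in finite dimension.*

*(i) The relative interiors of the faces partition the cone, and a proper face has smaller dimension than the cone.*

*(ii) If $\operatorname{ri}E\cap\operatorname{ri}E'\neq\emptyset$, then $(E\cap E')^*=E^*+E'^*$.*

*(iii) A closed pointed cone is generated by its extreme rays.*

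*(iv) A closed cone has finitely many faces if and only if it is finitely generated.*

We also need an undecidable problem about rotations. The next lemma combines Mihailova's construction [12] with a free rotation group of the kind in [15]. Related results appear in [1]. We include the short proof.

By the Novikov–Boone theorem and the Higman–Neumann–Neumann embedding theorem (see Chapter IV of [11]), there is a group
$$\Gamma=\langle\xi_1,\xi_2\mid R_1,\dots,R_\kappa\rangle$$
for which no algorithm decides whether a given word equals $1$. Fix such a group.

**Lemma 3.2** *There are a group $M$ generated by $\kappa+2$ rational orthogonal $8\times8$ matrices, a rational unit vector $z$, and a computable map from words $w$ to rational unit vectors $a_w$, such that $z\in Ma_w$ if and only if $w=1$ in $\Gamma$.*

**Proof.** We first check that the unit quaternions $(3+4\mathbf i)/5$ and $(3+4\mathbf j)/5$ generate a free group of rank two. Modulo $5$, the integer quaternions form the algebra of $2\times2$ matrices over $\mathbb Z/5\mathbb Z$. The elements $3\pm4\mathbf i$ and $3\pm4\mathbf j$ have rank one there. A product of rank-one matrices vanishes only if two adjacent factors have zero product. In a reduced word, the product of two adjacent numerators has real part $-7$ or $9$. So the numerator of a reduced word of length $L\ge1$ is nonzero modulo $5$, and cannot equal $5^L$.

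Identify $\xi_1,\xi_2$ with these quaternions. Let $M$ be generated by the pairs $(\xi_1,\xi_1)$, $(\xi_2,\xi_2)$ and $(1,R_i)$, acting on $\mathbb H^2=\mathbb R^8$ by left multiplication. The two components of any element of $M$ are equal in $\Gamma$. Also, $M$ contains $(1,vR_iv^{-1})$ for every word $v$. Hence $(1,w)\in M$ if and only if $w=1$ in $\Gamma$. Take $z=(\frac35,\frac45)$ and $a_w=(\frac35,\frac45w)$. □

## 4 Exactness of SDP based algorithms

Let $B$ and $\Sigma$ be the unit ball and the unit sphere of $\mathbb R^m$. For $b\in\mathbb R^m$, write $\hat b:=(1,b)$. The second-order cone
$$K:=\{(y_0,\bar y)\in\mathbb R^{1+m}:\|\bar y\|\le y_0\}$$
is self-dual, and its extreme rays are spanned by the vectors $\hat a$, $a\in\Sigma$.

Fix $z\in\Sigma$ and maps $\varphi_1,\dots,\varphi_q:\Sigma\to\Sigma$. Each map is orthogonal or constant, and $\varphi_1,\varphi_2$ are both the identity. Let $\operatorname{len}(a)$ be the least number of applications of these maps that takes $a$ to $z$, with $\operatorname{len}(a)=\infty$ if this is impossible.

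Define linear maps $A_j$ as follows. If $\varphi_j$ is the orthogonal matrix $O$, let $A_jy=(y_0,O^T\bar y)$. If $\varphi_j$ has the constant value $b$, let $A_jy=(\hat b^Ty,0)$. In both cases,
$$\hat a^TA_jy=\widehat{\varphi_j(a)}^{\,T}y\qquad(a\in\Sigma).\tag{2}$$

Our input has the $n=4m+2q+3$ variables
$$x=(y,u,\sigma,s,t,g,h),\qquad y,u\in\mathbb R^{1+m},\quad\sigma\in\mathbb R,\quad s,t\in\mathbb R^q,\quad g,h\in\mathbb R^m.$$
The box $C_0$ restricts $y_0,u_0,\sigma,s_j,t_j$ to $[0,1]$, and the entries of $\bar y,\bar u,g,h$ to $[-1,1]$. The set $\mathcal P_F$ expresses the linear constraints
$$\sigma=u_0-y_0,\quad t_1=2t_2,\quad s\ge y_0e,\quad u_0+e^T(s-y_0e)+e^Tt\le1,\quad\hat z^Ty\ge0,\tag{3}$$
the convex constraints
$$\|g\|^2\le1,\qquad\|h\|^2\le1,\tag{4}$$
and the bilinear equations
$$\bar u=u_0g,\qquad\bar u-\bar y=\sigma h,\tag{5}$$
$$y=t_jA_jy+s_ju\qquad(j=1,\dots,q).\tag{6}$$
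Each equation is entered as two inequalities. Let $G$ be the convex set of points of $C_0$ that satisfy (3) and (4).

For $a\in\Sigma$, let $\ell_a(x):=\hat a^Ty$, and define $c_a$ by $c_a^Tx=-\ell_a(x)$. Equation (6) lets one iteration deduce $\ell_a\ge0$ from $\ell_{\varphi_j(a)}\ge0$. We will show that no method has any other way to reach $\ell_a\ge0$. First we find the convex hull.

**Proposition 4.1** *The convex hull of $F$ is*
$$H:=\{x\in G:\ y,\ \ u-y,\ \ \hat g-u,\ \ \hat h-u+y\ \in K\}.$$
*In particular, $\alpha(F,c_a)=0$ for every $a\in\Sigma$.*

**Proof.** On $F$, equations (3) and (5) give
$$u=u_0\hat g,\quad u-y=\sigma\hat h,\quad\hat g-u=(1-u_0)\hat g,\quad\hat h-u+y=(1-\sigma)\hat h.\tag{7}$$
The first two equations in (6) read $(1-t_1)y=s_1u$ and $(2-t_1)y=2s_2u$. Since $(1-t_1)^2+t_1(2-t_1)=1$,
$$y=\big((1-t_1)s_1+2t_1s_2\big)\,u_0\,\hat g.\tag{8}$$
So $F\subseteq H$.

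Let $\Delta:=\{(s,t)\ge0:\ t_1=2t_2,\ e^Ts+e^Tt\le1\}$. For $b,g,h\in B$ and $(s,t)\in\Delta$, substitution shows that the following points lie in $F$.

| | $y$ | $u$ | $\sigma$ | $s$ | $t$ | $g$ | $h$ |
|---|---|---|---|---|---|---|---|
| $x^O(s,t,g,h)$ | $0$ | $0$ | $0$ | $s$ | $t$ | $g$ | $h$ |
| $x^U(b)$ | $0$ | $\hat b$ | $1$ | $0$ | $0$ | $b$ | $b$ |
| $x^Y(b,h)$ | $\hat b$ | $\hat b$ | $0$ | $e$ | $0$ | $b$ | $h$ |

Given $x\in H$, choose $b,b',g',h'\in B$ and $(s',t')\in\Delta$ with
$$y=y_0\hat b,\qquad u-y=\sigma\hat b',\qquad\hat g-u=(1-u_0)\hat g',$$
$$\hat h-u+y=(1-\sigma)\hat h',\qquad(s-y_0e,\,t)=(1-u_0)(s',t').$$
Then
$$x=y_0\,x^Y(b,h')+\sigma\,x^U(b')+(1-u_0)\,x^O(s',t',g',h'),$$
and this is a convex combination. Finally, $\ell_a\ge0$ on $H$, with equality at the points $x^O$. □

**Proposition 4.2**

*(i) If $\operatorname{len}(a)<\infty$, there is a set $D_2$ of at most $3\operatorname{len}(a)+3$ directions for which Algorithm 1 gives $\alpha(C_k,c_a)=0$ at $k=\operatorname{len}(a)+2$.*

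*(ii) If $\operatorname{len}(a)\le L$ for all $a\in\Sigma$, then Algorithm 1 with $D_2=\bar D$ gives $C_{L+2}=H$.*

**Proof.** (i) Take a shortest walk from $a$ to $z$. For each point $b$ on it, put into $D_2$ the outer normals of the three inequalities $\hat b^T\hat g\ge0$, $\hat b^Tu\ge0$ and $\ell_b\ge0$.

Since $X\succeq xx^T$, we have $C_1\subseteq G$. So $\ell_z\ge0$ and $\hat b^T\hat g\ge0$ on $C_1$. By (7) and Lemma 2.1(ii),
$$\hat b^Tu=\langle u_0\,\hat b^T\hat g\rangle\ge0\quad\text{on }C_2.$$
Now let $\varphi_j(b)$ follow $b$ on the walk, and suppose that $\ell_{\varphi_j(b)}\ge0$ on $C_k$, where $k\ge2$. By (2), (6) and Lemma 2.1(ii),
$$\ell_b(x)=\langle t_j\,\ell_{\varphi_j(b)}\rangle+\langle s_j\,\hat b^Tu\rangle\ge0\quad\text{on }C_{k+1}.$$
Induction backwards along the walk proves (i).

(ii) By (i) and Lemma 2.1(i), $y\in K$ on $C_{L+2}$. The other three conic constraints of $H$ hold on $C_2$. This follows from (7) as above, using the bound factors $\sigma$, $1-u_0$ and $1-\sigma$. □

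The next proposition is the main step.

**Proposition 4.3** *Let $C$ be convex with $H\subseteq C\subseteq G$, and let $\mathcal P$ be any set of quadratic functions that are nonpositive on $C$. Let $a\in\Sigma$. If $\ell_a\ge0$ on $C\cap\hat F(\mathcal P)$, then $\ell_{\varphi_j(a)}\ge0$ on $C$ for some $j$.*

**Proof.** Apply Lemma 2.2 to the equations (5) and (6). We obtain $\lambda\ge0$ and vectors $\Lambda_1,\dots,\Lambda_q,\mu,\nu$, not all zero, such that
$$\mathcal L(x):=\lambda\hat a^Ty+\sum_{j=1}^q\Lambda_j^T(t_jA_jy+s_ju-y)+\mu^T(u_0g-\bar u)+\nu^T(\sigma h-\bar u+\bar y)$$
is nonnegative on $C$. We evaluate $\mathcal L$ at three kinds of points.

At the midpoint of $x^O(0,0,g,h)$ and $x^U(0)$, its value is $(\mu^Tg+\nu^Th)/4$. Since $g,h\in B$ are arbitrary, $\mu=\nu=0$.

At the midpoint of $x^O(e_j,0,0,0)$ and $x^U(b)$, its value is $\Lambda_j^T\hat b/4$. Since $b\in B$ is arbitrary, $\Lambda_j\in K$.

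Now let $x\in C$ and $(0,t')\in\Delta$. Put $\Lambda_0:=\lambda\hat a-\sum_{j=1}^q\Lambda_j$. As $\eta\downarrow0$,
$$\mathcal L\big((1-\eta)\,x^O(0,t',0,0)+\eta x\big)=\eta\Big(\Lambda_0^Ty+\sum_{j=1}^qt'_j\Lambda_j^TA_jy\Big)+O(\eta^2).$$
The terms $s_ju$ contribute only $O(\eta^2)$, because both factors vanish at $x^O(0,t',0,0)$. Therefore
$$\Lambda_0^Ty+\sum_{j=1}^qt'_j\Lambda_j^TA_jy\ge0\qquad\text{for all }x\in C,\ (0,t')\in\Delta.\tag{9}$$
Taking $t'=0$ and $x=x^Y(b,0)$ shows that $\Lambda_0\in K$.

The vectors $\Lambda_0,\dots,\Lambda_q$ lie in $K$ and sum to $\lambda\hat a$, which lies on an extreme ray. Hence $\Lambda_j=\theta_j\hat a$ with $\theta_j\ge0$. Since the multipliers are not all zero, neither are the $\theta_j$. By (2), inequality (9) becomes
$$\theta_0\ell_a+\sum_{j=1}^qt'_j\theta_j\,\ell_{\varphi_j(a)}\ge0\quad\text{on }C.$$
If $\theta_0+\theta_1+\theta_2>0$, take $t'=(\frac23,\frac13,0,\dots,0)$. This gives $\ell_a\ge0$ on $C$, and $a=\varphi_1(a)$. Otherwise, take $t'=e_j$ for an index $j\ge3$ with $\theta_j>0$. □

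**Proposition 4.4** *Suppose that a method gives $\alpha(C_k,c_a)=0$. Then $k\ge\operatorname{len}(a)$. If the method is Algorithm 1 or 2, then also $|D_1\cup D_2|\ge\operatorname{len}(a)-1$.*

**Proof.** Let $\mathcal A$ be the subspace defined by the two equations in (3). All interiors in this proof are relative to $\mathcal A$. Put $\eta:=1/(2q+5)$. For $b\in\Sigma\setminus\{z\}$, define $x^b\in H$ by
$$y=\eta(1,-b),\quad u=(3\eta,0),\quad\sigma=2\eta,\quad s=2\eta e,\quad t=\eta(e+e_1),\quad g=h=0.$$
Every inequality defining $G$ is strict at $x^b$. So is every conic constraint of $H$ except $y\in K$. This gives two facts.

(a) $x^b$ is interior to $G$ and $\ell_b(x^b)=0$. Hence $\ell_b$ takes negative values in $G$ arbitrarily near $x^b$.

(b) For $b\ne b'$, the midpoint of $x^b$ and $x^{b'}$ is interior to $H$.

Put $a_k:=a$ and apply Proposition 4.3 with $C=C_i\cap G$ and $\mathcal P=\mathcal P_i$, for $i=k-1,\dots,0$. We obtain a walk $a_k,a_{k-1},\dots,a_0$ with $\ell_{a_i}\ge0$ on $C_i\cap G$. Since $C_0\cap G=G$, fact (a) forces $a_0=z$. So $\operatorname{len}(a)\le k$.

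For the second claim we may assume that $D=D_1\cup D_2$ is finite. The functions in $\mathcal P_i$ are then nonpositive on the larger set
$$\Pi_i:=\{x\in G:\ d^Tx\le\alpha(C_i,d)\ \ \forall d\in D\}.$$
Using $C=\Pi_i$ in the same argument, we get a walk with $\ell_{a_i}\ge0$ on $\Pi_i$ for all $i<k$. It visits at least $\operatorname{len}(a)-1$ distinct points other than $a$ and $z$.

Let $b=a_i$ be one of these points. By (a), $x^b$ is interior to $G$ but not to $\Pi_i$. So $d^Tx^b=\alpha(C_i,d)$ for some $d\in D$ such that $d^Tx$ is not constant on $\mathcal A$. Since $H\subseteq C_i$, the point $x^b$ maximizes $d^Tx$ over $H$. By (b), the same $d$ cannot serve two different points $b$. □

**Theorem 4.1** *There are a rational box $C_0$, a finite set $\mathcal P_F$ of rational quadratic functions, and a computable map from words $w$ to rational vectors $c^w$, with the following properties.*

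*(i) If $w=1$ in $\Gamma$, then Algorithm 1 is $c^w$-exact with some finite $D_2$, and hence with $D_2=\bar D$.*

*(ii) If $w\ne1$ in $\Gamma$, then no method is $c^w$-exact.*

*(iii) In case (i), no computable function of $c^w$ bounds the least number of iterations needed by a method. Nor does one bound the least size of a set $D_2$ that makes Algorithm 1 $c^w$-exact.*

*Thus, on this single feasible set, $c$-exactness is undecidable for Algorithm 1 with $D_2=\bar D$, and for every method whose iterates are at least as tight. The existence of a finite $D_2$ that makes Algorithm 1 $c$-exact is also undecidable.*

**Proof.** Use Lemma 3.2. Let $\varphi_3,\dots,\varphi_q$ be the generators of $M$ and their inverses, so that $n=4\kappa+47$. Let $c^w:=c_{a_w}$. Then $\operatorname{len}(a_w)<\infty$ if and only if $w=1$ in $\Gamma$. Propositions 4.2 and 4.4 give (i) and (ii).

By Proposition 4.4, either bound in (iii) would give a computable bound on $\operatorname{len}(a_w)$ whenever it is finite. A finite search over walks would then solve the word problem of $\Gamma$. □

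**Theorem 4.2** *There are a rational box $C_0$ and a computable map from words $w$ to finite sets $\mathcal P_F^w$ of rational quadratic functions, with the following properties. If $w=1$ in $\Gamma$, then Algorithm 1 with $D_2=\bar D$ is hull-exact. Otherwise no method is hull-exact. Thus hull-exactness is undecidable in a fixed dimension, for this algorithm and for every method whose iterates are at least as tight.*

**Proof.** Add the constant map with value $a_w$ to the maps used in Theorem 4.1. If $w=1$ in $\Gamma$, then $\operatorname{len}(a)\le1+\operatorname{len}(a_w)<\infty$ for all $a\in\Sigma$, and Proposition 4.2(ii) applies. Otherwise every walk from $a_w$ stays in the orbit $Ma_w$, which does not contain $z$. By Proposition 4.4, no method is even $c_{a_w}$-exact. □

**Remark 4.1** These inputs are easy for a relaxation of higher degree. Consider any linear inequality in the description of $H$ that comes from a conic constraint. By (7) and (8), it is, modulo the equations, a nonnegative combination of products of at most three bound factors with one supporting inequality of a ball. A single reformulation–linearization step of degree four [14] that uses these products therefore yields $H$. The undecidability comes from working in degree two and projecting after every iteration.

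## 5 Exactness of LP based algorithms

Up to and including Theorem 5.1, $C_0$ is a polytope and $C_k$ denotes the iterates of Algorithm 2 with $D_2=\bar D$. We may assume that $C_0$ is not a single point. The sum of the bound factors is then a positive constant. After scaling, we write them as $\tau_1,\dots,\tau_r$, where $r=2n$ and $\sum_i\tau_i=1$.

Let $V$ be the space of affine functions on $\mathbb R^n$. Define
$$E_k:=\{\ell\in V:\ell\ge0\text{ on }C_k\},\qquad E:=\bigcup_{k\ge0}E_k,$$
$$\mathcal R:=\Big\{(\ell,\ell_1,\dots,\ell_r)\in V^{1+r}:\ \sum_{i=1}^r\tau_i\ell_i-\ell\in\text{c.cone}(\mathcal P_F)\Big\}.$$
The set $E$ is a convex cone, which need not be closed. The algorithm is $c$-exact if and only if the function $\alpha(F,c)-c^Tx$ belongs to $E$.

We will use two properties of the cone $\mathcal R$. It is polyhedral, and it contains the *diagonal* subspace $\{(\ell,\ell,\dots,\ell):\ell\in V\}$.

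**Proposition 5.1** *Every $C_k$ is a polytope, and*
$$E_{k+1}=\{\ell:\ (\ell,\ell_1,\dots,\ell_r)\in\mathcal R\text{ for some }\ell_1,\dots,\ell_r\in E_k\}.$$

**Proof.** Suppose that $C_k$ is a polytope. Consider the system
$$\langle p\rangle\le0\quad(p\in\mathcal P_F),\qquad\langle\tau_i\ell\rangle\ge0\quad(\ell\in E_k,\ i=1,\dots,r).$$
By Lemma 2.1(ii), the constraints that define $C_{k+1}$ imply this system. Conversely, summing over $i$ shows that the system forces $x\in C_k$, so it implies those constraints. Since $E_k$ is finitely generated, $C_{k+1}$ is a polytope.

The system is feasible because $F\ne\emptyset$. By Farkas' lemma, $\ell\in E_{k+1}$ if and only if
$$\ell=\gamma+\sum_i\tau_i\ell_i-p$$
for some $\gamma\ge0$, $\ell_i\in E_k$ and $p\in\text{c.cone}(\mathcal P_F)$. The constant is absorbed by replacing each $\ell_i$ with $\ell_i+\gamma$. □

For a face $\Phi$ of $E$, let
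$$\mathcal T_\Phi:=\mathcal R\cap(\Phi\times E^r).$$
This is the cone of all one-step derivations of members of $\Phi$ from members of $E$.

**Proposition 5.2** *For every face $\Phi$ of $E$ there are a face $\mathcal R_\Phi$ of $\mathcal R$ and faces $\Phi_1,\dots,\Phi_r$ of $E$, each containing $\Phi$, such that*
$$\mathcal T_\Phi=\mathcal R_\Phi\cap(V\times\Phi_1\times\dots\times\Phi_r),\tag{10}$$
*and the relative interiors of the two cones on the right intersect. Moreover, $E$ has finitely many faces.*

**Proof.** Choose $\rho^0=(\ell^0,\ell_1^0,\dots,\ell_r^0)\in\operatorname{ri}\mathcal T_\Phi$. Let $\mathcal R_\Phi$ and $\Phi_i$ be the faces with $\rho^0\in\operatorname{ri}\mathcal R_\Phi$ and $\ell_i^0\in\operatorname{ri}\Phi_i$. Then $\rho^0$ lies in the relative interiors of both cones on the right of (10).

Let $\rho=(\ell,\ell_1,\dots,\ell_r)\in\mathcal T_\Phi$. For small $\eta>0$ we have $\rho^0-\eta\rho\in\mathcal T_\Phi$. Since $\rho^0=(\rho^0-\eta\rho)+\eta\rho$, the definition of a face gives $\rho\in\mathcal R_\Phi$ and $\ell_i\in\Phi_i$.

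Conversely, let $\rho$ belong to the right side of (10). So does $\rho^0-\eta\rho$ for small $\eta>0$. By Proposition 5.1, both $\eta\ell$ and $\ell^0-\eta\ell$ lie in $E$. Their sum lies in $\Phi$, so $\ell\in\Phi$. This proves (10).

For $\ell\in\Phi$, the diagonal element $(\ell,\dots,\ell)$ lies in $\mathcal T_\Phi$. Hence $\Phi\subseteq\Phi_i$ for every $i$.

To count the faces, let $I:=\{i:\Phi_i=\Phi\}$. We claim that $\Phi$ is the smallest set $S\subseteq V$ that contains $E_0\cap\Phi$ and satisfies
$$(\ell,\ell_1,\dots,\ell_r)\in\mathcal R_\Phi,\quad\ell_i\in S\ (i\in I),\quad\ell_i\in\Phi_i\ (i\notin I)\quad\Longrightarrow\quad\ell\in S.\tag{11}$$
By (10), $\Phi$ is such a set. Let $S$ be another, and suppose that $E_k\cap\Phi\subseteq S$. Any $\ell\in E_{k+1}\cap\Phi$ has a derivation in $\mathcal T_\Phi$ with all $\ell_i\in E_k$. By (10), this derivation lies in $\mathcal R_\Phi$ and has $\ell_i\in E_k\cap\Phi_i$. So $\ell\in S$ by (11). Induction proves the claim.

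Thus $\Phi$ is determined by $E_0\cap\Phi$, $\mathcal R_\Phi$, $I$ and $(\Phi_i)_{i\notin I}$. The first two are faces of the polyhedral cones $E_0$ and $\mathcal R$, so they range over finite sets. For $i\notin I$, the face $\Phi_i$ has larger dimension than $\Phi$. Downward induction on the dimension shows that $E$ has finitely many faces of each dimension. □

The next proof uses an extreme ray argument similar in spirit to the use of pure states in [2].

**Proposition 5.3** *The cone $E$ is semialgebraic.*

**Proof.** We show by downward induction on the dimension that the closure of each face $\Phi$ is semialgebraic. Keep the notation of the previous proof, and let $W$ be the linear span of $\Phi$.

Let $\Omega$ be the set of linear functionals $\omega$ on $V$ that are nonnegative on $E_0\cap\Phi$ and for which there are linear functionals $\omega_1,\dots,\omega_r$ on $V$ such that

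1. $\omega(\ell)\ge\sum_i\omega_i(\ell_i)$ for all $(\ell,\ell_1,\dots,\ell_r)\in\mathcal R_\Phi$;
2. for $i\in I$, the restriction $\omega_i|_W$ is a nonnegative multiple of $\omega|_W$;
3. for $i\notin I$, $\omega_i\in\Phi_i^*$.

The cones in condition 3 are semialgebraic by the induction hypothesis. So $\Omega$ is semialgebraic. We claim that
$$\operatorname{cl}\Phi=\{\ell\in W:\ \omega(\ell)\ge0\ \ \forall\omega\in\Omega\}.\tag{12}$$

Let $\omega\in\Omega$. The set $S=\{\ell\in\Phi:\omega(\ell)\ge0\}$ contains $E_0\cap\Phi$, and it satisfies (11) by (10) and conditions 1–3. Hence $S=\Phi$. This proves the inclusion $\subseteq$ in (12).

For the other inclusion, note that the dual cone of $\Phi$ within $W^*$ is closed and pointed. By Lemma 3.1(iii), it is enough to show that $\omega\in\Omega$ whenever $\omega|_W$ spans an extreme ray of this cone.

For such an $\omega$, the functional $(\ell,\ell_1,\dots,\ell_r)\mapsto\omega(\ell)$ is nonnegative on $\mathcal T_\Phi$. By Proposition 5.2 and Lemma 3.1(ii), there are $\omega_i\in\Phi_i^*$, $i=1,\dots,r$, that satisfy condition 1. The diagonal is a subspace of $\mathcal R$, so it lies in every face of $\mathcal R$. Applying condition 1 to the diagonal gives $\omega=\sum_i\omega_i$. Every $\omega_i$ is nonnegative on $\Phi$, because $\Phi\subseteq\Phi_i$. Extremality now gives condition 2. This proves (12).

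Each set $\operatorname{ri}\Phi=\operatorname{ri}(\operatorname{cl}\Phi)$ is therefore semialgebraic, and $E$ is the union of these finitely many sets. □

**Theorem 5.1** *Let $C_0$ be a rational polytope and $\mathcal P_F$ a finite set of rational quadratic functions, with $F\ne\emptyset$. For Algorithm 2 with $D_2=\bar D$, the following hold.*

*(i) The vectors $c$ for which it is $c$-exact form a semialgebraic set.*

*(ii) It is hull-exact if and only if it is $c$-exact for every $c\in\mathbb R^n$.*

*(iii) Hull-exactness is decidable, and so is $c$-exactness for rational $c$. When exactness holds, one can compute the number of iterations and a finite $D_2$ that achieves exactness in the same number.*

**Proof.** Part (i) follows from Proposition 5.3, since $\alpha(F,\cdot)$ is semialgebraic.

For (ii), suppose that the algorithm is $c$-exact for every $c$. Then $E$ is the cone of all affine functions that are nonnegative on $F$, and so it is closed. By Proposition 5.2 and Lemma 3.1(iv), it is finitely generated. Hence $E=E_k$ and $C_k=\text{c.hull}(F)$ for some $k$. The converse is immediate.

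For (iii), call a set $S\subseteq V$ *invariant* if it contains $E_0$ and if
$$(\ell,\ell_1,\dots,\ell_r)\in\mathcal R,\quad\ell_1,\dots,\ell_r\in S\quad\Longrightarrow\quad\ell\in S.$$
By Proposition 5.1, every invariant set contains $E$, and $E$ itself is invariant. By Proposition 5.3, $c$-exactness therefore fails if and only if some invariant semialgebraic set omits $\alpha(F,c)-c^Tx$. By (ii), hull-exactness fails if and only if some invariant semialgebraic set omits an affine function that is nonnegative on $F$.

Run two searches in parallel. The first computes the rational polytopes $C_k$ and tests each for exactness. The second tests, for $N=1,2,\dots$, whether there is a set $S$ as above that is described by a Boolean combination of sign conditions on $N$ real polynomials of degree at most $N$. Every test is a first-order sentence, in which the coefficients of these polynomials are quantified. Exactly one of the searches succeeds.

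If the first succeeds at iteration $k$, let $D_2$ consist of the normals in finite inequality descriptions of $C_0,\dots,C_{k-1}$. With this choice, Algorithm 2 produces the same sets $C_1,\dots,C_k$. □

The assumption that $C_0$ is a polytope cannot be dropped.

**Theorem 5.2** *In Theorems 4.1 and 4.2, replace the box by its intersection with (4), which is the product of a box and two balls. Then both theorems hold for Algorithm 2 as well as for Algorithm 1.*

**Proof.** The replacement does not change $F$, $G$ or the bound factors. Propositions 4.3 and 4.4 remain valid because the new initial set contains $G$. The proof of Proposition 4.2 used $X\succeq xx^T$ only to obtain (4) on $C_1$, and (4) now holds on $C_0$. □

## 6 Conclusion

For accuracy $\epsilon>0$, the bounds of [17] for the SDP based and LP based algorithms have the same order in $\epsilon$. At $\epsilon=0$, with a polytope as the initial set and unrestricted directions, the two algorithms differ in kind. The inequalities that the LP based algorithm derives form a semialgebraic cone with finitely many faces. For the SDP based algorithm, they can encode an unsolvable word problem. Any decidable sufficient condition for its finite convergence must therefore miss some finitely convergent inputs.

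Discretization does not remove this difficulty. Each finite budget of directions can be analyzed by Theorem 2.1, but by Theorem 4.1 no computable budget covers all the inputs whose optimal value some discretization reaches.

Our procedure for the LP based algorithm gives no explicit bound on the number of iterations. Determining the true growth of that number, and the complexity of the decision problem, remains open.
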